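\documentclass[12pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}

\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\bu}{{\boldsymbol{u}}}
\newcommand{\bw}{{\boldsymbol{w}}}
\newcommand{\bU}{{\boldsymbol{U}}}
\newcommand{\bW}{{\boldsymbol{W}}}
\newcommand{\tbin}{{\text{Bin}}}
\newcommand{\tunif}{{\text{Unif}}}
\newcommand{\pr}{\operatorname{pr}}

\begin{document}

\title{A short proof of the Bernstein--von Mises theorem for fiducial deconvolution: binomial case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{CH20} established a Bernstein--von Mises theorem for the fiducial distribution of a binomial mixing distribution. We give a short proof that uses only Hoeffding's inequality, Donsker's theorem, and the fact that a list of $n-1$ items has $n$ places for one more. The proof also lowers the required number of trials per observation, from more than $n^4(\log n)^{1+\epsilon}$ to any order larger than $n\log n$.
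\end{abstract}

\noindent {\bf keywords}
Fiducial inference, Nonparametric deconvolution, Bernstein--von Mises theorem, Linear extensions

\section{Introduction}\label{sec:intro}

\citet{Efron16} and \citet{CH20} considered the following deconvolution problem. Success probabilities $P_1,\ldots,P_n$ are drawn independently from a distribution function $F$, only the counts $X_i\sim\tbin(m_i,P_i)$ are recorded, and one wants to make inference about $F$. Efron's solution is an empirical Bayes one. Cui and Hannig constructed a generalized fiducial distribution (GFD) in the sense of \citet{HILL16}. Their main theorem says that the GFD is asymptotically Gaussian around the empirical distribution of the $P_i$, provided that the $m_i$ grow quickly enough.

The GFD attaches a random interval to each observation. These intervals are dependent, because configurations in which they overlap receive extra weight, and this is the main difficulty. The original proof, the only one we are aware of, shows that overlaps disappear altogether. It first separates the ratios $X_i/m_i$, using a bound on minimal spacings and Bernstein's inequality. It then bounds a weighted sum over overlaps of every multiplicity, using sub-Gaussian estimates for Beta distributions. Finally, a bound on maximal spacings reduces the claim to the fiducial Bernstein--von Mises theorem of \citet{CH19}.

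Related work includes \citet{CHK24}, who proved an analogous theorem for interval-censored data, where the intervals are observed. \citet{Loots26} expressed fiducial probabilities in that setting by counting linear extensions of an interval order. He and \citet{Nicolay26} determined the exponential rate of the proportion of such orderings for independent, identically distributed intervals. Outside fiducial inference, \citet{YB21} studied how many trials are needed before the binomial noise can be ignored.

Our proof allows the intervals to overlap and uses none of the three stages above. It rests on one observation: whatever the data, fiducial conditioning raises the density of any single noise variable by a factor of at most $n$. Binomial tails easily absorb this factor. A fiducial draw therefore reconstructs every $P_i$ to within $o(n^{-1/2})$, and Donsker's theorem finishes the proof.

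Section~\ref{sec:method} defines the GFD and outlines the argument. Section~\ref{sec:theory} states the theorem, and Section~\ref{sec:discussion} lists some remaining questions. The complete proof is in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Data generating equation}

We recall the construction of \citet{CH20}. Let $G_i(\cdot,p)$ be the distribution function of $\tbin(m_i,p)$, where $m_i\geq1$ may depend on $n$. The data are generated by
\[
X_i=G_i^{-1}(U_i,P_i),\qquad P_i=F^{-1}(W_i),\qquad i=1,\ldots,n,
\]
with $U_i,W_i$ independent $\tunif(0,1)$. Here $F^{-1}(w)=\inf\{s:F(s)\geq w\}$, and $G_i^{-1}(u,p)$ is the integer $x$ for which
\begin{equation}\label{eq:quantile}
G_i(x-1,p)<u\leq G_i(x,p).
\end{equation}

Fix the observed counts $\bx$. For $\bu\in(0,1)^n$, put
\[
L_i=\sup\{p\in[0,1]:G_i(x_i-1,p)\geq u_i\},\qquad
R_i=\sup\{p\in[0,1]:G_i(x_i,p)\geq u_i\},
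\]
with $\sup\emptyset=-\infty$. Thus $L_i=-\infty$ if $x_i=0$, and $R_i=1$ if $x_i=m_i$. For $0\leq x<m_i$, the function $G_i(x,\cdot)$ decreases continuously from 1 to 0 and lies strictly below $G_i(x+1,\cdot)$ on $(0,1)$. Hence $L_i<R_i$, $R_i\in(0,1]$, and for $p\in[0,1]$,
\begin{equation}\label{eq:interval}
G_i^{-1}(u_i,p)=x_i\iff L_i<p\leq R_i.
\end{equation}

Let $Q_\bx(\bu,\bw)$ be the set of distribution functions $H$ with support in $[0,1]$ such that $H(L_i)<w_i\leq H(R_i)$ for all $i$. Given the data, $(\bU^\star,\bW^\star)$ is drawn uniformly from
\[
A=\{(\bu,\bw)\in(0,1)^{2n}:Q_\bx(\bu,\bw)\neq\emptyset\}.
\]
The lower and upper fiducial bounds are the non-decreasing, right continuous functions
\[
F^L(s)=\max\{w_i:R_i\leq s\},\qquad F^U(s)=\min\{w_i:s<L_i\},
\]
evaluated at $(\bu,\bw)=(\bU^\star,\bW^\star)$, with $\max\emptyset=0$ and $\min\emptyset=1$.

\subsection{A second solution of the data generating equation}

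Feeding $W_i^\star$ into the inverse of $F^L$ gives a point $P_i^\star$ such that $(U_i^\star,P_i^\star)$ generates the same count as $(U_i,P_i)$. Unless $U_i$ or $U_i^\star$ is extremely close to 0 or 1, both $P_i$ and $P_i^\star$ are then close to $X_i/m_i$. Lemma~\ref{lemma:count} shows that extreme values of $U_i^\star$ are rare, and that the sorted $W_i^\star$ are ordinary uniform order statistics. Nothing else about the law of $(\bU^\star,\bW^\star)$ is needed.

Several ingredients are known. The criterion in Lemma~\ref{lemma:order} is Lemma~2 of \citet{CH20}. We reprove it by a construction that also appears in \citet[Section~2.2]{Loots26} and \citet[Section~2.1]{Nicolay26}. Cui and Hannig use Lemma~\ref{lemma:count}(a) implicitly, and they note that overlaps are weighted by numbers of orderings. The decomposition into simplices is that of \citet{Stanley86}. Inequality~\eqref{eq:insert} is folklore for linear extensions; see \citet[Section~3]{BP20} for a stronger lower bound. The last step of the proof is the usual passage from an empirical process to a quantile process \citep{SW86}. What we add is the density bound in Lemma~\ref{lemma:count}(b), and its use to compare $P_i^\star$ with $P_i$.

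\section{Theoretical results}\label{sec:theory}

Write $m=\min_{1\leq i\leq n}m_i$. We work under the following growth condition.

\begin{assumption}\label{as:1}
$n\log n/m\to0$ as $n\to\infty$.
\end{assumption}

\citet{CH20} assume that $n^4(\log n)^{1+\epsilon}/m\to0$ for every $\epsilon>0$. This implies Assumption~\ref{as:1}, so the next result contains their Theorem~3.1. It is proved in Section~\ref{app:proof} of the Appendix.

\begin{theorem}\label{main}
Let $F$ have a bounded density on $[0,1]$, let Assumption~\ref{as:1} hold, and put $\widehat F_n(s)=n^{-1}\sum_{i=1}^nI[P_i\leq s]$. Then
\[
Z_n\equiv n^{1/2}\{F^L-\widehat F_n\}\to B_F
\]
in distribution on the Skorokhod space $\mathcal D[0,1]$ in probability, where $B_F$ is the centered Gaussian process with covariance $F(s\wedge t)-F(s)F(t)$.
\end{theorem}

The mode of convergence is the following. Let $\mathcal L^\star(Z_n)$ be the fiducial law of $Z_n$, that is, its conditional law given $(X_i,P_i)_{i\leq n}$. The claim is that
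\begin{equation}\label{eq:mode}
\rho\{\mathcal L^\star(Z_n),\mathcal L(B_F)\}\to0\quad\text{in probability},
\end{equation}
where $\rho$ metrizes weak convergence on $\mathcal D[0,1]$. Since the limit is a fixed law, the choice of $\rho$ does not matter. We use the bounded Lipschitz metric $\rho(\mu,\nu)=\sup_\phi|\int\phi\,d\mu-\int\phi\,d\nu|$, where $|\phi|\leq1$ and $\phi$ is 1-Lipschitz for the Skorokhod distance.

\begin{remark}
The theorem also holds with $F^U$ in place of $F^L$; see Remark~\ref{rem:upper} in the Appendix.
\end{remark}

\section{Discussion}\label{sec:discussion}

The Gaussian limit does not require the fiducial intervals to be disjoint. Separating them means working at the scale $n^{-2}$ of the smallest gap between the $P_i$, whereas locating each of them to within $o(n^{-1/2})$ is enough. As the binomial error has order $m^{-1/2}$, this explains the change from $n^4$ to $n$ in the assumption. Two questions remain.

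\begin{enumerate}
\item We do not claim that Assumption~\ref{as:1} is necessary. Its logarithm comes from a union bound, and it is natural to ask whether $m/n\to\infty$ suffices, or even less when the density of $F$ is smooth.

\item Lemma~\ref{lemma:count} holds for every dataset, and its counting argument does not involve the binomial distribution. Can it be used to obtain useful rates for the GFD when $m$ grows slowly, or in other discrete models?
\end{enumerate}

\newpage

\begin{center}
{\LARGE \textbf{Appendix}}
\end{center}

\appendix
\section{Lemmas}\label{app:lemmas}

In this section the counts $\bx$ are fixed and arbitrary. Given $\bu$, write $i\prec j$ if $R_i\leq L_j$. Since $L_i<R_i$, this relation is irreflexive and transitive.

\begin{lemma}\label{lemma:order}
A pair $(\bu,\bw)\in(0,1)^{2n}$ lies in $A$ if and only if $w_i<w_j$ for all $i\prec j$. In that case,
\begin{equation}\label{eq:FL}
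F^L(L_i)<w_i\leq F^L(R_i),\qquad i=1,\ldots,n.
\end{equation}
\end{lemma}

\begin{proof}
If $H\in Q_\bx(\bu,\bw)$ and $i\prec j$, then $w_i\leq H(R_i)\leq H(L_j)<w_j$. Conversely, the order condition gives \eqref{eq:FL} directly from the definition of $F^L$. Since every $L_i<1$, resetting $F^L$ to 1 on $[1,\infty)$ then gives an element of $Q_\bx(\bu,\bw)$.
\end{proof}

\begin{lemma}\label{lemma:count}
(a) The order statistics of $\bW^\star$ have the same law as those of $n$ independent $\tunif(0,1)$ variables.
(b) For every $i$ and every Borel set $C\subset(0,1)$ of Lebesgue measure $|C|$, we have $\pr(U_i^\star\in C)\leq n|C|$.
\end{lemma}

\begin{proof}
Call a list of distinct indices \emph{admissible} if $j$ comes before $k$ whenever both are listed and $j\prec k$. Let $e(\bu)$ be the number of admissible lists of all $n$ indices. Sorting by $R_j$ shows that $e(\bu)\geq1$. By Lemma~\ref{lemma:order}, the section of $A$ at $\bu$ is, up to a null set, the disjoint union of the simplices $\{w_{\sigma(1)}<\cdots<w_{\sigma(n)}\}$ over these lists $\sigma$. Each simplex has volume $1/n!$, so $\bU^\star$ has density proportional to $e(\bu)$. Sorting a uniform point of any one of these simplices gives a uniform point of $\{w_1<\cdots<w_n\}$, which proves (a).

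Let $e_i(\bu)$ be the number of admissible lists of the $n-1$ indices other than $i$. It does not depend on $u_i$. Every admissible list of all indices arises by inserting $i$ into exactly one of these shorter lists. There are $n$ positions for $i$, and at least one is allowed: by transitivity, all $j\prec i$ come before all $k\succ i$, so $i$ can go between the two groups. Hence
\begin{equation}\label{eq:insert}
e_i(\bu)\leq e(\bu)\leq n\,e_i(\bu),
\end{equation}
and therefore
\[
\pr(U_i^\star\in C)=\frac{\int I[u_i\in C]\,e(\bu)\,d\bu}{\int e(\bu)\,d\bu}
\leq\frac{n\int I[u_i\in C]\,e_i(\bu)\,d\bu}{\int e_i(\bu)\,d\bu}=n|C|.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{main}}\label{app:proof}

For a function $h$ on $[0,1]$, let $\|h\|=\sup_s|h(s)|$ and $\omega(h,d)=\sup_{|s-t|\leq d}|h(s)-h(t)|$. We use two classical results.

\smallskip
\noindent\emph{Hoeffding's inequality} \citep[Theorem~1]{Hoeffding63}. If $Y\sim\tbin(k,p)$ and $\delta>0$, then $\pr(Y/k\geq p+\delta)$ and $\pr(Y/k\leq p-\delta)$ are each at most $\exp(-2k\delta^2)$.

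\smallskip
\noindent\emph{Donsker's theorem} \citep[Theorem~14.3]{Billingsley99}. For an i.i.d.\ sample from a continuous distribution function $F$ on $[0,1]$, the process $\alpha_n=n^{1/2}(\widehat F_n-F)$ converges in distribution on $\mathcal D[0,1]$ to $B_F$, which has continuous paths. In particular,
\begin{equation}\label{eq:donsker}
\|\alpha_n\|=O_p(1),\qquad \omega(\alpha_n,d_n)=o_p(1)\quad\text{whenever } 0\leq d_n=o_p(1).
\end{equation}
The $d_n$ may depend on the sample, since $\omega$ is monotone in $d$.

\begin{proof}[Proof of Theorem~\ref{main}]
Probabilities refer to the joint law of the data and the fiducial draw. Put
\[
K_n(t)=\frac1n\sum_{i=1}^nI[W_i^\star\leq t],\qquad \beta_n(t)=n^{1/2}\{K_n(t)-t\}.
\]
By Lemma~\ref{lemma:count}(a), $\beta_n$ has the law of the uniform empirical process for every dataset. So $\beta_n$ also satisfies \eqref{eq:donsker}, and $\mathcal L^\star(\beta_n\circ F)=\mathcal L(\alpha_n)$.

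\medskip
\noindent\emph{Step 1: recovering the $P_i$.}
Let $P_i^\star=\min\{s\in[0,1]:F^L(s)\geq W_i^\star\}$. By \eqref{eq:FL}, this minimum exists and lies in $(L_i,R_i]$. Hence, by \eqref{eq:interval},
\[
G_i^{-1}(U_i^\star,P_i^\star)=X_i=G_i^{-1}(U_i,P_i).
\]
Let $\delta=(2\log n/m)^{1/2}$, so that $\exp(-2m_i\delta^2)\leq n^{-4}$. Suppose that $x=G_i^{-1}(u,p)$ with $n^{-4}<u<1-n^{-4}$. By \eqref{eq:quantile}, both binomial tails at $x$, namely $G_i(x,p)$ and $1-G_i(x-1,p)$, exceed $n^{-4}$. Hoeffding's inequality then forces $|x/m_i-p|<\delta$.

Let $\Omega_n$ be the event that all $U_i$ and all $U_i^\star$ lie in $(n^{-4},1-n^{-4})$. We have just shown that $|P_i^\star-P_i|<2\delta$ for all $i$ on $\Omega_n$. By Lemma~\ref{lemma:count}(b) and a union bound,
\[
\pr(\Omega_n^c)\leq n(1+n)\cdot2n^{-4}\to0.
\]

\medskip
\noindent\emph{Step 2: comparing empirical distributions.}
Since $P_i^\star\leq s$ if and only if $W_i^\star\leq F^L(s)$, the empirical distribution function of the $P_i^\star$ is $K_n\circ F^L$. Thus on $\Omega_n$,
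\begin{equation}\label{eq:sandwich}
\widehat F_n(s-2\delta)\leq K_n(F^L(s))\leq\widehat F_n(s+2\delta),\qquad s\in[0,1].
\end{equation}
Let $\Delta_n=n^{1/2}(K_n\circ F^L-\widehat F_n)$, and let $M$ bound the density of $F$. On $\Omega_n$, \eqref{eq:sandwich} gives
\[
\|\Delta_n\|\leq n^{1/2}\omega(\widehat F_n,2\delta)\leq 2Mn^{1/2}\delta+\omega(\alpha_n,2\delta).
\]
Assumption~\ref{as:1} says that $n^{1/2}\delta\to0$, so $\|\Delta_n\|=o_p(1)$ by \eqref{eq:donsker}.

\medskip
\noindent\emph{Step 3: passing to the limit.}
By the definitions of $\Delta_n$ and $\beta_n$,
\[
Z_n=\Delta_n-\beta_n\circ F^L.
\]
So $\|Z_n\|=O_p(1)$, and $\|F^L-F\|=n^{-1/2}\|Z_n+\alpha_n\|=o_p(1)$. By \eqref{eq:donsker} for $\beta_n$,
\[
r_n\equiv\|Z_n+\beta_n\circ F\|\leq\|\Delta_n\|+\omega(\beta_n,\|F^L-F\|)=o_p(1).
\]
The Skorokhod distance is at most the uniform distance, and $\mathcal L^\star(-\beta_n\circ F)=\mathcal L(-\alpha_n)$. Therefore
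\[
\rho\{\mathcal L^\star(Z_n),\mathcal L(B_F)\}\leq
E\{r_n\wedge2\mid (X_i,P_i)_{i\leq n}\}+\rho\{\mathcal L(-\alpha_n),\mathcal L(B_F)\}.
\]
The first term has expectation $E(r_n\wedge2)\to0$. The second tends to 0 by Donsker's theorem, because $-B_F$ has the same law as $B_F$. This proves \eqref{eq:mode}.
\end{proof}

\begin{remark}\label{rem:upper}
On $\Omega_n$, Step~1 shows that every point of $(L_i,R_i]\cap[0,1]$ is within $2\delta$ of $P_i$. For $s\in[0,1]$, the inequality $W_i^\star<F^U(s)$ implies $L_i\leq s$, and hence $P_i\leq s+2\delta$. Also, the $W_i^\star$ are almost surely distinct, and $F^L\leq F^U$ by Lemma~\ref{lemma:order}. So \eqref{eq:sandwich} holds for $F^U$ with $1/n$ added on the right, and Steps~2 and~3 give the theorem for $F^U$.
\end{remark}

\end{document}
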